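\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Alph{main}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\dL}{d_{\rm L}}
\newcommand{\dS}{d_{\rm S}}
\newcommand{\dH}{d_{\rm H}}
\newcommand{\E}{\mathbb{E}}

\title{Completing Variable-Length Codes\\ that Correct One Edit Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over a finite alphabet with at least two letters, let $X$ be a regular (more generally, thin) variable-length code that corrects one insertion, deletion or substitution in a codeword. We prove that $X$ is included in a code that still corrects one such error, whose Kraft sum is $1$, and whose average length is finite. In particular, this code is maximal and complete. Such a completion cannot always be regular, and it is never finite, prefix or suffix. No code with Kraft sum $1$ corrects two such errors. For the subsequence metric and for the binary Hamming metric, all thin codes detecting $k$ errors have a $k$-error-detecting completion of this kind if and only if $k\le 3$.
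\end{abstract}

\section{Introduction}

A variable-length code $X$ over an alphabet $A$ with $q\ge2$ letters is expected to be both economical and robust. Economy is measured by the \emph{Kraft sum} $\mu(X)=\sum_{x\in X}q^{-|x|}$, which is at most $1$. When it equals $1$, the numbers $\mu(x)=q^{-|x|}$ form a probability distribution. If the \emph{average length} $\sum_{x\in X}|x|\mu(x)$ is also finite, then codewords drawn from this distribution carry one $q$-ary digit of information per letter, so the code has no redundancy.

Robustness is measured with a metric $d$. As in \cite{N21,N23}, errors act inside each codeword, and the receiver knows the boundaries between codewords. A set is \emph{$k$-independent} if any two of its elements are at distance greater than $k$, that is, if it detects $k$ errors. We consider the three classical edit metrics, each of which counts the least number of one-letter operations turning one word into another:

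\smallskip
\noindent -- the \emph{Levenshtein} metric $\dL$ allows insertions, deletions and substitutions;

\noindent -- the \emph{subsequence} metric $\dS$ allows insertions and deletions;

\noindent -- the \emph{Hamming} metric $\dH$ allows substitutions (it is infinite between words of different lengths).

\smallskip\noindent
For each of them, a set corrects $t$ errors exactly when it is $2t$-independent.

The question is whether the two requirements can be met together. Without the metric constraint, Ehrenfeucht and Rozenberg \cite{ER} embedded every regular code into a regular code with Kraft sum $1$. N\'eraud \cite{N23} showed that their formula can be made to preserve independence for the prefix and factor metrics, where errors occur only at the ends of a word. He also asked for codes that best combine error detection, error correction and maximality in a given metric.

For the edit metrics, N\'eraud \cite{N21} proved that a regular code is maximal among the independent codes if and only if it is complete. He noted that maximal independent extensions exist by Zorn's lemma, but that this yields nothing comparable to the formula of \cite{ER}. That argument gives no control of the Kraft sum, and neither does the method of Konstantinidis and Mastnak \cite{KM} for building maximal independent languages.

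We prove a completion theorem for these metrics. Call the pair $(d,k)$ \emph{admissible} if $1\le k\le2$, or if $k=3$ and $d=\dS$, or if $k=3$, $d=\dH$ and $q=2$. Recall that a set is \emph{thin} if some word is a factor of none of its elements. Every regular code is thin.

\begin{main}\label{A}
Let $(d,k)$ be admissible. Every thin $k$-independent code $X$ is included in a $k$-independent code $Z$ such that $\mu(Z)=1$ and, for some $\eta>0$,
\[
\sum_{x\in Z}\mu(x)\exp(|x|^{\eta})<\infty .
\]
In particular $Z$ is a maximal and complete code with finite average length.
\end{main}

The second result shows that the natural strengthenings are false.

\begin{main}\label{B}
For the Levenshtein metric over $A=\{0,\dots,q-1\}$, the following properties hold.

{\rm (i)} The regular $2$-independent code $(000)^*1$ is included in no regular complete $2$-independent code.

{\rm (ii)} In a $2$-independent prefix or suffix code, the words of length at most $n$ have Kraft sum at most $1-1/(2n+4)$. Hence such a code cannot have both Kraft sum $1$ and finite average length.

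{\rm (iii)} No finite complete code is $1$-independent.

{\rm (iv)} Every $4$-independent code has Kraft sum less than $9/10$.

\noindent Moreover, Theorem~\ref{A} fails for each of the three metrics and every $k\ge4$.
\end{main}

Thus a code without redundancy can correct one edit error but not two, and it can correct one only by giving up instantaneous decoding. We do not settle whether some \emph{regular} complete code is $2$-independent for $\dL$.

\medskip\noindent Let us comment on the proofs.

\smallskip
\noindent -- Words of length $n$ can be given $O(n)$ colours so that close words have different colours. The obvious method extends a word to the right until it has a prescribed colour. To succeed with constant probability it must multiply the length by a constant, which produces a heavy tail. By Theorem~\ref{B}(ii), no prefix construction avoids this.

\noindent -- We therefore let a word also grow to the left, by absorbing whole words of the code under construction. An identity between formal series shows that unique decipherability is preserved, whatever the growth rule.

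\noindent -- The colour of a long word is then split into two digits. The high digit is recorded by the \emph{number} of codewords absorbed on the left, and the low digit by the way the word stops on the right. An attempt still succeeds with constant probability, but it multiplies the length only by $1+o(1)$.

\noindent -- Parts (iii) and (iv) of Theorem~\ref{B} are short consequences of Reutenauer's factorization theorem \cite{Reu} and of the sphere-packing bound.

\medskip
Section~\ref{prelim} contains the preliminaries. Two-sided growth is introduced in Section~\ref{growth}. Section~\ref{stopping} builds a first completion, with a heavy tail, and Section~\ref{completion} proves Theorem~\ref{A}. Theorem~\ref{B} is proved in Section~\ref{limits}, and Section~\ref{conclusion} lists open questions. The colouring is constructed in the appendix.

\section{Preliminaries}\label{prelim}

We refer to \cite{BPR} for the theory of codes.

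\subsection{Words}

We fix $A=\{0,\dots,q-1\}$ with $q\ge2$, and denote the empty word by $\varepsilon$. A word is \emph{unbordered} if two distinct occurrences of it never overlap. Every word is a prefix of an unbordered word \cite[Prop.~1.3.6]{BPR}. In a factorization $x=sft$, we say that $f$ occurs at \emph{offset} $|s|$.

Let $\Psi(w)\in\mathbb N^q$ count the occurrences of each letter in $w$, and set $\kappa(w)=\Psi(w)\bmod 2$.

\subsection{Edit metrics}

Each $d\in\{\dL,\dS,\dH\}$ satisfies $d\ge\dL$ and has the following standard properties.

\smallskip
\noindent{\bf (E1)} $d(w,w')\ge\bigl||w|-|w'|\bigr|$ and $d(swt,sw't)=d(w,w')$.

\noindent{\bf (E2)} If $\kappa(w)=\kappa(w')$, then $d(w,w')\ne1$.

\noindent{\bf (E3)} Let $d(x,x')\le k$, and mark $k+1$ disjoint occurrences of nonempty factors in $x$. For one of them, say $x=sft$, there is a factorization $x'=s'ft'$ with $d(s,s')+d(t,t')\le d(x,x')$.

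\smallskip\noindent
For (E3), note that each operation in an optimal alignment damages at most one marked occurrence.

\begin{lemma}\label{colour}
If $(d,k)$ is admissible, there are an integer $K\ge1$ and a map $\chi:A^*\to\mathbb N$ such that $\chi(w)<K(|w|+1)$ for all $w$, and $\chi(w)\ne\chi(w')$ whenever $0<d(w,w')\le k$.
\end{lemma}

For $q=2$ this goes back to Levenshtein \cite{Lev}. For larger alphabets, single-edit-correcting block codes with redundancy $\log n+O(1)$ are also known \cite{Burst}, and we claim no novelty for the lemma. Since we need a colouring of all words, a proof is given in the appendix.

\subsection{Variable-length codes}

A set $X\subseteq A^+$ is a \emph{code} if every word has at most one factorization over $X$. It is \emph{complete} if every word is a factor of a word of $X^*$, and \emph{maximal} if no code strictly contains it.

\begin{theorem}[Kraft, McMillan, Sch\"utzenberger; see {\cite[Chap.~2]{BPR}}]\label{schutz}
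Every code satisfies $\mu(X)\le1$. A code with $\mu(X)=1$ is maximal, and a maximal code is complete. A thin complete code satisfies $\mu(X)=1$.
\end{theorem}

\begin{theorem}[\cite{ER}]\label{ehr}
Let $X$ be a code, and let $y$ be an unbordered word that is a factor of no word of $X^*$. Set $U=A^*\setminus(X^*\cup A^*yA^*)$. Then $X\cup y(Uy)^*$ is a complete code.
\end{theorem}

If the words of $X$ avoid a factor of length $l$, then $\mu(X\cap A^n)\le(1-q^{-l})^{\lfloor n/l\rfloor}$. Hence the length distribution of a thin set has an exponentially small tail.

\section{Growing codewords on both sides}\label{growth}

Let $C$ be a code, whose elements we call \emph{blocks}. We build words from $\varepsilon$ by two kinds of moves. A \emph{right move} appends a block. A \emph{left move} prepends a word that has itself been built and declared finished. A \emph{strategy} gives one of the instructions \emph{right}, \emph{left} or \emph{stop}, as a function of the moves made so far and of the words they added. Its first instruction is \emph{right}.

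Formally, the \emph{runs} $h$ of a strategy and their words $[h]$ are defined inductively:

\smallskip
\noindent -- the empty sequence is a run, with word $\varepsilon$;

\noindent -- if $h$ has instruction \emph{right} and $x\in C$, then $(h,x)$ is a run, with word $[h]x$;

\noindent -- if $h$ has instruction \emph{left} and the run $g$ has instruction \emph{stop}, then $(h,g)$ is a run, with word $[g][h]$.

\smallskip\noindent
The strategy \emph{produces} the set $Z\subseteq C^+$ of the words of the runs with instruction \emph{stop}.

\begin{example}
Let $C=A=\{0,1\}$. Strategies without left moves produce the prefix codes. Now stop at once if the first letter is $0$, and otherwise stop after two left moves. This produces the solution of $Z=\{0\}\cup ZZ1$, the \L ukasiewicz language in postfix form.
\end{example}

The next proof uses the classical method of factorizing characteristic series, for which see \cite{BPR}.

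\begin{proposition}\label{iscode}
The set $Z$ produced by a strategy is a code, and each of its words comes from exactly one run with instruction {\rm stop}.
\end{proposition}

\begin{proof}
By induction on the length, each word is the word of finitely many runs. Let $\mathbf Z$, $\mathbf R$, $\mathbf L$ be the sums of $[h]$ over the runs with instruction \emph{stop}, \emph{right}, \emph{left}, respectively. These are noncommutative series with coefficients in $\mathbb N$, and their constant terms are $0$, $1$, $0$. Let $\mathbf C$ be the characteristic series of $C$. The definition of runs gives
\[
\mathbf Z+\mathbf R+\mathbf L=1+\mathbf R\mathbf C+\mathbf Z\mathbf L ,
\]
that is, $(1-\mathbf Z)(1-\mathbf L)=\mathbf R(1-\mathbf C)$. Therefore $\mathbf L^*\mathbf Z^*\mathbf R=\mathbf C^*$. Since $C$ is a code, the coefficients of $\mathbf C^*$ are at most $1$. Since $\mathbf L^*$ and $\mathbf R$ are nonnegative with constant term $1$, the coefficients of $\mathbf Z^*$ are at most $1$ too. Both assertions follow.
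\end{proof}

We shall play strategies at random, with independent draws. A right move draws $x\in C$ with probability $\mu(x)$; we assume here that $\mu(C)=1$. A left move draws $x\in Z$ with probability $\mu(x)$. With the remaining probability $1-\mu(Z)$, it draws a dummy of infinite length, which ends the play. Let $\ell$ be the final length, with $\ell=\infty$ if a dummy is drawn or if the play never stops.

A run $h$ is followed with probability $\mu([h])$. By Proposition~\ref{iscode}, we get $\Pr(\ell=n)=\mu(Z\cap A^n)$ for every $n$, whence:

\begin{claim}\label{samelaw}
We have $\Pr(\ell<\infty)=\mu(Z)$, and the length drawn in a left move has the same distribution as $\ell$.
\end{claim}

\section{Independent stopping sets}\label{stopping}

In this section and the next, $(d,k)$ is admissible and $X$ is a thin $k$-independent code. If $X$ is complete, Theorem~\ref{A} holds with $Z=X$. We therefore assume that $X$ is not complete. We may also assume that it is nonempty, by replacing $\emptyset$ with $\{0\}$.

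\subsection{The code of blocks}

Fix $z\in X$. Choose a word $g$ that is a factor of no word of $X^*$, and an unbordered word $y$ with prefix $g^{k+1}$. Then $|y|>k$, and $y$ is a factor of no power of $z$. By (E3), we also have:

\begin{claim}\label{far}
A word containing $y$ is at distance greater than $k$ from every word of $X$.
\end{claim}

Let $C=X\cup y(Uy)^*$ be the code of Theorem~\ref{ehr}. The only occurrences of $y$ in a word of $y(Uy)^*$ are the displayed ones, and $\varepsilon\notin U$. Thus no block contains $yy$, so $C$ is thin and $\mu(C)=1$.

For $v,w\in C^*$, we call $v$ a \emph{$C$-prefix} of $w$ if $w\in vC^*$. A \emph{stopping set} is a subset $V$ of $C^*$ in which no word is a proper $C$-prefix of another. The number $\mu(V)$ is then the probability that a random sequence of blocks has a partial product in $V$.

We need two facts about such a sequence. First, since $C$ is thin, there is $\alpha>0$ such that, uniformly in $n,t\ge0$,
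\begin{equation}\label{over}
\Pr\bigl(\text{the first partial product longer than $n$ is longer than $n+t$}\bigr)=O(e^{-\alpha t}).
\end{equation}
Indeed, this probability is at most $\sum_{h\ge t}\mu\{x\in C:|x|>h\}$.

Second, let $\lambda_0$ be the greatest common divisor of the lengths of the blocks. By the renewal theorem \cite{EFP}, along the multiples $n$ of $\lambda_0$, the number $\mu(C^*\cap A^n)$ tends to $\lambda_0$ divided by the average length of $C$. Hence there is $\theta\in(0,1]$ such that
\begin{equation}\label{renew}
\mu(C^*\cap A^n)\ge\theta\quad\text{for every large multiple $n$ of $\lambda_0$.}
\end{equation}
Set $\lambda=4\lambda_0$. Distinct multiples of $\lambda$ differ by more than $k$.

\subsection{Many disjoint stopping sets}

\begin{lemma}\label{sets}
There are constants $p\in(0,1)$ and $D_*$ with the following property. Let $D\ge D_*$ be a multiple of $\lambda$, and let $P$ be a stopping set whose words have length at most $D$. Then there is a family of at least $pD$ pairwise disjoint stopping sets $V\subseteq PC^+$ such that:

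{\rm (i)} each $V$ is $k$-independent and satisfies $\mu(V)\ge p\,\mu(P)$;

{\rm (ii)} on their union, $\kappa$ is constant and all lengths are multiples of $\lambda$ in $(2D,4D]$.
\end{lemma}

\begin{proof}
We may assume $P\neq\emptyset$. Let $n$ be one of the $2D/\lambda$ multiples of $\lambda$ in $(2D,4D]$. The sets $wC^*$, for $w\in P$, are disjoint, so \eqref{renew} gives $\mu(PC^*\cap A^n)\ge\theta\mu(P)$ when $D_*$ is large. Keeping the best of the $2^q$ values of $\kappa$, we obtain a set $W\subseteq PC^+$ satisfying (ii), with $\mu(W)\ge2aD\mu(P)$, where $a=2^{-q}\theta/\lambda$.

Let $M=8KD$, so that $\chi<M$ on $W$. Choose independent uniform residues $\rho_n$ modulo $M$, and give $v\in W$ the label $\chi(v)+\rho_{|v|}\bmod M$. Discard $v$ if one of its proper $C$-prefixes belongs to $W$ and has the same label. This has probability at most $2D/M\le1/2$. For some choice of the $\rho_n$, the remaining words therefore have measure at least $aD\mu(P)$.

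The remaining words with a given label form a stopping set $V\subseteq PC^+$, so $\mu(V)\le\mu(P)$. Two words of $V$ at distance at most $k$ have the same length, hence the same colour, hence are equal. Finally, the labels with $\mu(V)<p\mu(P)$ contribute at most $Mp\mu(P)$ in total, so there are at least $aD-Mp$ other labels. It suffices to take $p=a/(8K+1)$.
\end{proof}

\subsection{A first completion}

\begin{proposition}\label{first}
There is a $k$-independent stopping set $Y\supseteq X\cup\{y\}$ such that $\mu(Y)=1$ and $\sum_{x\in Y}\mu(x)|x|^{2c}<\infty$ for some $c\in(0,1/2]$.
\end{proposition}

\begin{proof}
Let $D_0\ge\max(D_*,|y|)$ be a multiple of $\lambda$, and set $D_h=8^hD_0$. Starting from $Q_0=X\cup\{y\}$, we build increasing stopping sets $Q_h$ such that the words of $Q_h\setminus Q_0$ have length at most $D_h/2$. Put $\epsilon_h=1-\mu(Q_h)$.

Let $P_h$ consist of the words of $C^*$ with length in $(D_h/2,D_h]$, with no $C$-prefix in $Q_h$, and whose proper $C$-prefixes have length at most $D_h/2$. This is a stopping set, and $\mu(P_h)\ge\epsilon_h-O(e^{-\alpha D_h/2})$ by \eqref{over}. Let $V_h$ be one of the sets given by Lemma~\ref{sets} for $P_h$ and $D_h$. Then $Q_{h+1}=Q_h\cup V_h$ is a stopping set of the required form, and
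\[
\epsilon_{h+1}\le(1-p)\epsilon_h+O(e^{-\alpha D_h/2}).
\]
Hence $\epsilon_h=O((1-p)^h)$, and $Y=\bigcup_hQ_h$ has measure $1$. The words of $Y$ longer than $D_h$ lie in $X$ or outside $Q_h$, so their measure is $O((1-p)^h)$. This gives the moment condition for small $c$.

Every word of $Y\setminus X$ starts with a block outside $X$, so it contains $y$ and Claim~\ref{far} applies to it. Words from two different sets among $\{y\},V_0,V_1,\dots$ have lengths differing by more than $k$. Since $X$ and each $V_h$ are $k$-independent, so is $Y$.
\end{proof}

\section{A completion with finite average length}\label{completion}

We keep $X$ and the short words of $Y$, and replace the others with words grown on both sides.

\subsection{Levels and markers}

Fix an integer $b\ge2+3/c$. For every integer $i\ge2$, called a \emph{level}, set $j_i=|y|+\lceil3b\log_qi\rceil$ and define the \emph{marker}
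\[
\zeta_i=f_0f_1\cdots f_k,\qquad\text{where } f_h=y\,z^{(h+2)j_i}.
\]
Since $|\zeta_i|=O(\log i)$, there is an integer $B\ge b$ with $\mu(\zeta_i)\ge i^{2-B}$ for all $i\ge2$. Fix an even integer $\gamma>2B/c$, so that $\gamma>4B$, and set
\[
n_i=\lambda i^{\gamma},\qquad \Delta_i=2K\lambda i^{\gamma-2},\qquad r_i=i^{\gamma/2}.
\]

Number the pairs of values of $\kappa$ by the integers $\tau\in[0,4^q)$. For large $i$ and each $\tau$, apply Lemma~\ref{sets} with $P=\{\varepsilon\}$ and $D=2^{\tau}\lceil2/p\rceil\Delta_i$. We obtain disjoint $k$-independent stopping sets
\[
V_i(\tau,\sigma),\qquad 0\le\sigma<2\Delta_i,
\]
each of measure at least $p$. Their words have length at most $K_1\Delta_i$, for a constant $K_1$. The intervals $(2D,4D]$ attached to distinct values of $\tau$ are disjoint, whence:

\begin{claim}\label{types}
If $v\in V_i(\tau,\sigma)$, $v'\in V_i(\tau',\sigma')$ and $d(v,v')\le k$, then $\tau=\tau'$ and $\kappa(v)=\kappa(v')$.
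\end{claim}

The markers force two close words to be aligned.

\begin{lemma}\label{split}
Let $u,u'$ be words without the factor $z^{j_i}$. Let $w,w'$ be words of equal length, both starting with $\zeta_i$ and ending with $y^{k+1}$. If $d(uwv,u'w'v')\le k$, then
\[
d(u,u')+d(w,w')+d(v,v')\le k .
\]
\end{lemma}

\begin{proof}
Write $j=j_i$, and assume $|u|\le|u'|$. Apply (E3) to the factors $f_0,\dots,f_k$ at the start of $w$. Some $f_h$ is matched with an occurrence of $f_h$ in $u'w'v'$, at an offset $o'$. With $o=|u'f_0\cdots f_{h-1}|$, we have $o'\le o+k$ by (E1). We prove that $o'=o$ by excluding three cases.

\smallskip
(a) $o<o'\le o+k$. The occurrences of $y$ at offsets $o$ and $o'$ overlap, which is impossible.

(b) $|u'|\le o'<o$. The occurrence of $y$ at offset $o'$ cannot lie in a power of $z$, nor properly overlap another occurrence of $y$. It is therefore the first $y$ of some $f_l$ with $l<h$. Since $j\ge|y|$, the power $z^{(h+2)j}$ following it covers the first $y$ of $f_{l+1}$, which is impossible.

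(c) $o'<|u'|$. The occurrence of $y$ at offset $o'$ cannot overlap the one at offset $|u'|$, so it lies inside $u'$. The power $z^{(h+2)j}$ following it cannot cover the latter occurrence, so fewer than $|y|$ of its letters lie beyond $u'$. Then $u'$ contains $z^j$, contrary to the hypothesis.

\smallskip
Thus $o'=o$, and (E1) gives $d(u,u')+d(wv,w'v')\le k$. Now apply (E3) to $wv$ and $w'v'$, marking the last $k+1$ copies of $y$ in $w$. One of them is matched with an occurrence whose offset differs from its own by at most $k$. Since $|w|=|w'|$, the word $w'v'$ also has a copy of $y$ at exactly the same offset. As $y$ is unbordered and $|y|>k$, these two occurrences coincide. By (E1) we get $d(w,w')+d(v,v')\le d(wv,w'v')$.
\end{proof}

\subsection{The strategy}

The strategy depends on a large integer $N\ge|y|$, to be chosen last. Let $Y_N$ consist of $X$ and of the words of $Y$ of length at most $N$.

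\smallskip\noindent{\bf The opening.} Move right until the current word belongs to $Y_N$ or is longer than $N$. If it belongs to $Y_N$, stop. Otherwise play rounds until one of them succeeds.

\smallskip\noindent{\bf A round.} Let $s>N$ be the current length. The level $i$ of the round is defined by $n_{i-2}<s\le n_{i-1}$. A word is \emph{long} if its length is at least $r_i$. The round consists of the four steps below, and it fails immediately if a move adds a long word. After any failure, a new round starts from the current word.

\begin{itemize}
\item[\bf(R1)] Move left in groups of moves, each group having as many moves as there are factors $y$ and $z$ in the definition of $\zeta_i$. Continue until the word prepended by one group is $\zeta_i$. Fail if this does not happen within $i^{B-1}$ groups.
\item[\bf(R2)] Move right until the length is at least $n_i$. Fail unless the current word $w$ has length $n_i$ and ends with $y^{k+1}$.
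\item[\bf(R3)] Move left $1+\lfloor\chi(w)/\Delta_i\rfloor$ times, and let $u$ be the word so prepended. Fail unless $|u|\le i^b$ and $z^{j_i}$ is not a factor of $u$.
\item[\bf(R4)] Let $\tau$ be the number of the pair $(\kappa(u),\kappa(w))$, and set
\[
\sigma=\chi(u)+(\chi(w)\bmod\Delta_i).
\]
Move right until the word $v$ appended in this step belongs to $V_i(\tau,\sigma)$ or is longer than $K_1\Delta_i$. In the first case stop, with the word $uwv$. In the second case fail.
\end{itemize}

We have $\chi(w)<2Kn_i=i^2\Delta_i$, so (R3) makes at most $i^2$ moves. Also $\chi(u)<2Ki^b\le\Delta_i$, so $\sigma<2\Delta_i$ in (R4). All levels that occur are large when $N$ is large.

\begin{claim}\label{sizes}
For large $N$, a round of level $i$ makes at most $i^B$ left moves. As long as no long word is added, the length is at most $n_{i-1}+i^{\gamma-2}$ during {\rm (R1)}, and at most $n_{i+1}-k$ during the whole round.
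\end{claim}

\begin{proof}
There are at most $i^{B-1}|\zeta_i|+i^2\le i^B$ left moves. Without long words they add at most $i^Br_i\le i^{\gamma-2}$ letters. Step (R2) exceeds $n_i$ by less than $r_i$, and (R4) adds at most $K_1\Delta_i+r_i$ letters. The length thus stays below $n_i+O(i^{\gamma-2})$, whereas $n_{i+1}-n_i\ge n_i-n_{i-1}\ge i^{\gamma-1}$.
\end{proof}

Let $Z$ be the set produced by this strategy. It is a code by Proposition~\ref{iscode}. It contains $Y_N$, and in particular $X$, $y$ and $z$.

\subsection{Independence}

\begin{proposition}\label{indep}
For large $N$, the code $Z$ is $k$-independent.
\end{proposition}

\begin{proof}
The set $Y_N$ is $k$-independent. A word finished in a round of level $i$ contains $y$, and its length lies in $(n_i,n_{i+1}-k]$, with $n_i>N+k$. It is therefore at distance greater than $k$ from $X$, from $Y_N\setminus X$, and from the words finished at other levels.

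Let $uwv$ and $u'w'v'$ be finished at the same level $i$, with parameters $(\tau,\sigma)$ and $(\tau',\sigma')$, and assume that their distance is at most $k$. By Lemma~\ref{split},
\[
d(u,u')+d(w,w')+d(v,v')\le k\le3 .
\]
Claim~\ref{types} gives $\tau=\tau'$ and $\kappa(v)=\kappa(v')$. By (E2), none of the three distances equals $1$, so at most one of them is nonzero. This leaves three cases.

\smallskip
(a) $u=u'$ and $w=w'$. Then $\sigma=\sigma'$. Since $V_i(\tau,\sigma)$ is $k$-independent, $v=v'$.

(b) $v=v'$ and $w=w'$. The stopping sets are disjoint, so $\sigma=\sigma'$. Thus $\chi(u)=\chi(u')$, and $u=u'$.

(c) $v=v'$ and $u=u'$. Again $\sigma=\sigma'$, so $\chi(w)\equiv\chi(w')\pmod{\Delta_i}$. Since $Z$ is a code, $u$ determines the number of its factors over $Z$. By (R3) we get $\lfloor\chi(w)/\Delta_i\rfloor=\lfloor\chi(w')/\Delta_i\rfloor$. Thus $\chi(w)=\chi(w')$, and $w=w'$.

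\smallskip\noindent
In each case the two words are equal.
\end{proof}

\subsection{The Kraft sum and the distribution of lengths}

We now play the strategy at random, as in Section~\ref{growth}; a dummy counts as a long word. Set $\beta=1/(2\gamma)$ and
\[
\varphi(n)=n^{c}\exp\bigl((n/N)^{\beta}\bigr).
\]
For $n,m\ge r\ge1$ we have $n+m\le2nm/r$ and $(n+m)^\beta\le n^\beta+m^\beta$, whence
\begin{equation}\label{submult}
\varphi(n+m)\le2r^{-c}\varphi(n)\varphi(m).
\end{equation}

Let $\ell_0$ be the length at the end of the opening. The opening ends no later than the first partial product in $Y$, so $\E\,\ell_0^{2c}$ is bounded independently of $N$ by Proposition~\ref{first}. It also ends no later than the first partial product longer than $N$, so $\E\exp(2(\ell_0/N)^\beta)$ is bounded independently of $N$ by \eqref{over}. By the Cauchy--Schwarz inequality, $\E\,\varphi(\ell_0)\le\Phi_0$ for a constant $\Phi_0\ge1$. Set
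\[
p_1=\tfrac12\,\theta\,\mu(y)^{k+1}p,\qquad \Phi=(1+4/p_1)\,\Phi_0 .
\]
None of $\Phi_0$, $p_1$, $\Phi$ depends on $N$.

The words absorbed on the left have the very distribution that we are estimating. We therefore proceed by induction on a truncation. Writing $\wedge$ for the minimum, consider the assertion
\[
H(t):\qquad \E\,\varphi(\ell\wedge t)\le\Phi .
\]

\begin{lemma}\label{round}
For large $N$, the following holds for every $t$ satisfying $H(t)$. Condition on any history after which a round starts at a length $s\le t$, and let $s'$ be the length at the end of that round. Then

{\rm (i)} $\E\,\varphi(s'\wedge(t+1))\le(1+p_1/2)\,\varphi(s)$;

{\rm (ii)} the round succeeds with probability at least $p_1$.
\end{lemma}

\begin{proof}
Let $i$ be the level. Each term $o(1)$ below tends to $0$ as $i\to\infty$, uniformly in $N$, in $t$ and in the history. It is therefore small when $N$ is large.

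Let $T$ and $T'$ denote the lengths drawn in a left move and in a right move. For large $i$ we have $r_i\le s\le t$. By Claim~\ref{samelaw}, $H(t)$ and Markov's inequality,
\begin{equation}\label{markov}
\Pr(T\ge r)\le\Phi r^{-c}\qquad(1\le r\le r_i).
\end{equation}
By Claim~\ref{sizes}, the round makes at most $i^B$ left moves and at most $n_{i+1}$ right moves. We have $i^Br_i^{-c}=o(1)$ by the choice of $\gamma$. Since $T'$ has an exponentially small tail and $1\le\varphi(n)\le ne^{\sqrt n}$ for $n\ge1$, we also have
\[
n_{i+1}\,\E\bigl[\varphi(T');\,T'\ge r_i\bigr]=o(1).
\]
In particular, a long word is drawn with probability $o(1)$. The same bound holds within each step, conditionally on the earlier steps.

\smallskip
(i) If no long word is drawn, then $s'\le n_{i+1}$. Otherwise the round ends with that draw, and $s'\wedge(t+1)$ is at most $n_{i+1}+(T\wedge t)$ or $n_{i+1}+T'$. Summing over the moves and using \eqref{submult} with $r=r_i$, we obtain
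\begin{align*}
\E\,\varphi(s'\wedge(t+1))
&\le\varphi(n_{i+1})\Bigl(1+2r_i^{-c}\,i^B\Phi+2n_{i+1}\E\bigl[\varphi(T');\,T'\ge r_i\bigr]\Bigr)\\
&=(1+o(1))\,\varphi(n_{i+1}).
\end{align*}
Since $s>n_{i-2}$ and $\beta\gamma=1/2$,
\[
\frac{\varphi(n_{i+1})}{\varphi(s)}\le\Bigl(\frac{i+1}{i-2}\Bigr)^{c\gamma}\exp\Bigl(\lambda^\beta\bigl(\sqrt{i+1}-\sqrt{i-2}\bigr)\Bigr)=1+o(1).
\]
This proves (i).

\smallskip
(ii) We bound the probability that each step succeeds, given that the earlier ones did.

\noindent -- In (R1), each group spells $\zeta_i$ with probability $\mu(\zeta_i)\ge i^{2-B}$. The step succeeds with probability at least $1-e^{-i}-o(1)$.

\noindent -- At the start of (R2), the current word lies in $C^*$. The number of letters missing to reach $n_i$ is thus a multiple of $\lambda_0$, and it is at least $i^{\gamma-1}-i^{\gamma-2}$ by Claim~\ref{sizes}. It suffices to reach the length $n_i-(k+1)|y|$ exactly, and then to draw the block $y$ $k+1$ times. By \eqref{renew}, the step succeeds with probability at least $\theta\mu(y)^{k+1}-o(1)$.

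\noindent -- In (R3), inequality \eqref{markov} shows that some draw has length at least $i^{b-2}$ with probability at most $\Phi i^{2-c(b-2)}\le\Phi/i$. Otherwise $|u|\le i^b$. Since $Z$ is a code, a given word $u$ is obtained with probability at most $\mu(u)$. The words of length at most $i^b$ containing $z^{j_i}$ have measure at most $i^{2b}q^{-j_i}\le i^{-b}$. The step succeeds with probability $1-o(1)$.

\noindent -- Step (R4) succeeds with probability at least $\mu(V_i(\tau,\sigma))-o(1)\ge p-o(1)$.

\smallskip\noindent
The product of the four bounds is $2p_1-o(1)$.
\end{proof}

\begin{proposition}\label{tail}
For large $N$ we have $\E\,\varphi(\ell)\le\Phi$.
\end{proposition}

\begin{proof}
Since $\varphi(1)\le e\le\Phi$, the assertion $H(1)$ holds. Assume $H(t)$. Let $\ell_h$ be the length after $h$ rounds, and let $a_h$ be the expectation of $\varphi(\ell_h)$ on the event that a further round starts at that point with $\ell_h\le t$. Then $a_0\le\Phi_0$.

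In Lemma~\ref{round}, the successful outcomes contribute at least $p_1\varphi(s)$ to the expectation in (i). Hence $a_{h+1}\le(1-p_1/2)a_h$.

Each round increases the length. So there is a first $h$ at which the play has stopped or $\ell_h>t$, and for this $h$ we have $\ell\wedge(t+1)=\ell_h\wedge(t+1)$. Using Lemma~\ref{round}(i) again,
\[
\E\,\varphi(\ell\wedge(t+1))\le\Phi_0+2\sum_{h\ge0}a_h\le(1+4/p_1)\Phi_0=\Phi .
\]
Thus $H(t)$ holds for all $t$, and we conclude by monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{A}]
Fix a large $N$. The code $Z$ contains $X$ and is $k$-independent by Proposition~\ref{indep}. By Proposition~\ref{tail}, $\ell$ is almost surely finite, so $\mu(Z)=1$ by Claim~\ref{samelaw}. The same proposition gives $\sum_{x\in Z}\mu(x)\exp((|x|/N)^\beta)<\infty$, and we may take $\eta=\beta/2$.
\end{proof}

\section{Limits of the completion theorem}\label{limits}

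The four propositions of this section prove Theorem~\ref{B}.

\subsection{Regular and finite codes}

The set $(000)^*1$ is a prefix code. It is $2$-independent, because its lengths differ by at least $3$.

\begin{proposition}
No regular complete code containing $X=(000)^*1$ is $2$-independent for $\dL$.
\end{proposition}

\begin{proof}
Suppose that $Z$ is such a code. Let $w\in0^+\cup0^*10^*$, and choose $x\in X$ with $\bigl||x|-|w|\bigr|\le1$. Then $\dL(w,x)\le2$: one operation turns $w$ into $0^{|x|}$ or $0^{|x|-1}$, and a second one creates the final $1$. Consequently
\begin{equation}\label{onlyX}
Z\cap(0^*\cup0^*10^*)=X .
\end{equation}

Choose $m\ge1$ such that $0^m$ is idempotent in the syntactic monoid of $Z$. If $s0^{2m}10^{2m}t\in Z$, then $s0^{m}10^{3m}t\in Z$, and these are distinct words at distance at most $2$. So $f=0^{2m}10^{2m}$ is a factor of no word of $Z$.

Take $g\ge4m$ not divisible by $3$. By completeness, $(0^g1)^40^g$ is a factor of a word of $Z^*$. Its four letters $1$ are the centres of four disjoint occurrences of $f$. Strictly inside each of these there is a cut between codewords; choose one such cut in each.

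By \eqref{onlyX}, the word between two consecutive chosen cuts contains a $1$, and it belongs to $X$ if it contains only one. Hence two consecutive cuts cannot both precede their centres, since the word between them would contain a single $1$ and end with $0$. Nor can a cut following its centre be succeeded by a cut preceding its centre. The last three cuts therefore follow their centres. The two words they delimit belong to $X$, so both end with $1$. The second of them is then $0^g1$, which is not in $X$.
\end{proof}

\begin{proposition}
Every finite complete code contains two words at Hamming distance $1$.
\end{proposition}

\begin{proof}
Such a code $X$ is maximal. By Reutenauer's theorem \cite{Reu}, its characteristic polynomial satisfies $\mathbf X-1=P(\mathbf A-1)S$ for some noncommutative polynomials $P,S$ with integer coefficients. Let $u,v$ be words of maximal length in the supports of $P,S$. For each $a\in A$, the coefficient of $uav$ in the right-hand side is the product of those of $u$ and $v$, so it is nonzero. Thus $uAv\subseteq X$.
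\end{proof}

\subsection{Prefix codes}

\begin{example}
Over the binary alphabet, $0^*1$ is a complete prefix code with one word of each length. It is $k$-independent for $\dH$ and every $k$. The condition $q\ge3$ below is therefore needed.
\end{example}

\begin{proposition}\label{prefix}
Let $X$ be a prefix or suffix code, and for $n\ge0$ set $s_n=1-\mu\{x\in X:|x|\le n\}$.

{\rm (i)} If $X$ is $2$-independent for $\dL$, then $s_n\ge1/(2n+4)$.

{\rm (ii)} If $q\ge3$ and $X$ is $2$-independent for $\dH$, then $s_n\ge1/(3n)$ for $n\ge1$.

\noindent In both cases, if $\mu(X)=1$, then the average length $\sum_ns_n$ is infinite.
\end{proposition}

\begin{proof}
By reversal we may assume that $X$ is prefix. Let $S$ be the set of the words with no prefix in $X$. Then $s_n=\mu(S\cap A^n)$ and $SA\subseteq S\cup X$.

(i) Call $(w,v)$ an \emph{arc}, of weight $\mu(w)$, if $v\ne w$ is obtained from $w$ by one substitution or one insertion. Among the arcs with $|w|=n$, let $E_n$ be the total weight of those with both ends in $S$, and $F_n$ the total weight of those with one end in $S$ and the other in $X$. Consider the following arcs, where $a,a'$ are letters:

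\smallskip
\noindent -- $(wa,va)$, where $(w,v)$ is counted in $E_n$;

\noindent -- $(wa,wa')$, where $w\in S\cap A^n$ and $a'\ne a$;

\noindent -- $(wa,waa')$, where $wa\in S\cap A^{n+1}$ and $a'\ne a$.

\smallskip\noindent
They are all distinct, and the three families have weights $E_n$, $(q-1)s_n$ and $(q-1)s_{n+1}$. The two ends of each arc lie in $S\cup X$, and not both in $X$. Therefore
\[
E_{n+1}+F_{n+1}\ge E_n+2(q-1)s_{n+1}\ge E_n+qs_{n+1}.
\]

A word $v\in S$ is at distance $1$ from at most one $x\in X$. The arcs between $v$ and $x$ have total weight $\mu(v)$, $2\mu(v)$ or $q\mu(v)$, according as $|x|-|v|$ is $1$, $0$ or $-1$. Thus $F_1+\dots+F_n\le q(s_1+\dots+s_{n+1})$. Summing the displayed inequalities gives $E_n\ge E_0-qs_{n+1}$.

At most one letter belongs to $X$, so $E_0\ge q-1$. A word of length $n$ is the origin of $(q-1)(2n+1)+1$ arcs. Hence
\[
q-1\le\bigl((q-1)(2n+1)+1+q\bigr)s_n\le(q-1)(2n+4)s_n .
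\]

(ii) Use only substitution arcs and the first two families. Now $F_{n+1}\le2s_{n+1}\le(q-1)s_n$, so $E_n$ is nondecreasing. We obtain
\[
(q-1)(q-2)/q\le E_1\le E_n\le(q-1)ns_n . \qedhere
\]
\end{proof}

Without a distance constraint, every code has the same length distribution as some prefix code. Truncating the code of Theorem~\ref{A} shows that this fails for error-correcting codes, even finite ones.

\begin{corollary}
There is $\eta>0$ such that, for every $n$, some finite code with words of length at most $n$ is $2$-independent for $\dL$ and has Kraft sum $1-O(\exp(-n^{\eta}))$. For large $n$, no prefix or suffix code with the same length distribution is $2$-independent for $\dL$.
\end{corollary}

\subsection{Correcting two errors}

\begin{proposition}
{\rm (i)} A code that is $4$-independent for $\dL$ has Kraft sum less than $9/10$.

{\rm (ii)} For $d\in\{\dL,\dS,\dH\}$ and $k\ge4$, there is a finite $k$-independent code $X$ such that every $k$-independent code containing $X$ has Kraft sum at most $1/2$.
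\end{proposition}

\begin{proof}
Set $v_n=\sum_{h\le2}\binom nh(q-1)^h$, so that $v_n>n(n+1)/2$. Let $Z$ be $4$-independent. For $\dL$ and $\dH$, the Hamming balls of radius $2$ centred in $Z\cap A^n$ are disjoint, so $\mu(Z\cap A^n)\le1/v_n$. For $\dS$, no two words of $Z\cap A^n$ have a common supersequence of length $n+2$. Each has exactly $v_{n+2}$ such supersequences \cite{CS}, so $\mu(Z\cap A^n)\le q^2/v_{n+2}$. In all cases $\mu(Z\cap A^n)\le2q^2/n^2$.

(i) For $\dL$, the code has at most one word of length at most $4$. Its Kraft sum is thus less than $\frac12+\sum_{n\ge5}\frac{2}{n(n+1)}=\frac9{10}$.

(ii) Let $M=4q^2$. For each primitive word $w$ with $|w|\le M$, choose a power of $w$ of length at least $2M$, in such a way that the chosen lengths differ pairwise by more than $k$. These powers form a $k$-independent set $X$. By the theorem of Fine and Wilf \cite{FW}, powers of distinct primitive words $w,w'$ have no common prefix of length $|w|+|w'|$, so $X$ is a prefix code.

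Every nonempty word of length at most $M$ commutes with a longer word of $X$. Hence no code containing $X$ has such a word. A $k$-independent code containing $X$ therefore has Kraft sum at most $\sum_{n>M}2q^2/n^2\le1/2$.
\end{proof}

Together with Theorem~\ref{A}, this gives the exact threshold in two cases.

\begin{corollary}
Let $k\ge1$, and let $d=\dS$, or $d=\dH$ with $q=2$. Every thin $k$-independent code is included in a $k$-independent code with Kraft sum $1$ and finite average length if and only if $k\le3$.
\end{corollary}

\section{Concluding remarks}\label{conclusion}

For the three edit metrics, completion with Kraft sum $1$ and finite average length is always possible for thin codes correcting one error, and not always possible for those correcting two. We leave three questions open.

\smallskip
\noindent -- Is there any regular, or merely thin, complete code that is $2$-independent for $\dL$? By Theorem~\ref{B} it would be infinite, and neither prefix nor suffix.

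\noindent -- Does Theorem~\ref{A} hold for $k=3$ when $d=\dL$, or when $d=\dH$ and $q\ge3$? The proof uses admissibility only through Lemma~\ref{colour} and the inequality $k\le3$. A colouring with $O(n)$ colours would therefore suffice.

\noindent -- Can the weight $\exp(|x|^\eta)$ in Theorem~\ref{A} be replaced with $\exp(\eta|x|)$?

\section*{Appendix: proof of Lemma~\ref{colour}}

We combine the descents used by Tenengolts \cite{Ten} with letter weights in the manner of \cite{GGRW}. All implied constants depend only on $q$.

A \emph{descent} of $x=x_1\cdots x_n$ is an index $h$ with $x_h>x_{h+1}$. Let $\pi_1(x),\dots,\pi_m(x)$ be the prefixes ending at the descents, in increasing order. A nondecreasing word is determined by its letter counts. Hence $x$ is determined by $\Psi(x)$ and the vectors $\Psi(\pi_h(x))$.

Give the letter $a$ the weight $\omega(a)=q^2+a$, extend $\omega$ additively to words, and set $\Sigma(x)=\sum_h\omega(\pi_h(x))$. For a sufficiently large constant $M$, the colour of $x$ records:

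\smallskip
(1) $\Psi(x)\bmod4$ and $m\bmod5$;

(2) for each residue $\rho$ modulo $M$, the vector $\sum_{h\equiv\rho}\Psi(\pi_h(x))\bmod M$;

(3) $\Sigma(x)\bmod M(n+1)$.

\smallskip\noindent
Items (1) and (2) take boundedly many values, so the colour can be encoded as an integer $\chi(x)<K(n+1)$.

Assume that $x$ and $x'$ have the same colour and that $0<d(x,x')\le k$. By (1) we have $\Psi(x)=\Psi(x')$. In the two admissible cases with $k=3$, the distance is then even. So in all cases $\dL(x,x')\le2$, and the two operations have opposite effects on $\Psi$. We can therefore write
\[
x=r\,e\,s\,f\,t,\qquad x'=r\,f\,s\,e\,t,\qquad e,f\in A\cup\{\varepsilon\},\quad e\ne f .
\]
Each word has at most four descents that are not internal to $r$, $s$ or $t$. By (1), the two words have the same number of descents. Let $g$ be the number of descents of $s$.

Suppose that $s\ne\varepsilon$. Let $\delta$ be the number of descents at the junction between $r$ and $s$ in $x'$, minus the same number in $x$. The corresponding difference at the junction between $s$ and $t$ is $-\delta$. Descents internal to $r$ or $t$ contribute equally to $\Sigma(x)$ and $\Sigma(x')$, so
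\[
\Sigma(x')-\Sigma(x)=g\bigl(\omega(f)-\omega(e)\bigr)-\delta\,\omega(s)+O(1).
\]
This difference is $O(n+1)$, so it is zero by (3) when $M$ is large.

\smallskip
\noindent -- If $\delta=0$, we get $g=O(1)$, because $\omega(e)\ne\omega(f)$.

\noindent -- Let $\delta\ne0$. A strictly decreasing word has at most $q$ letters, so $g\le(1-1/q)|s|$. Thus
\[
g\,|\omega(f)-\omega(e)|\le(1-1/q)(q^2+q-1)|s|\le(q^2-1)|s|,
\]
whereas $\omega(s)\ge q^2|s|$. We get $|s|=O(1)$.

\smallskip
Including the case $s=\varepsilon$, we have shown that either $|s|=O(1)$, or $\delta=0$ and $g=O(1)$. Consider the vectors $\Psi(\pi_h(x))-\Psi(\pi_h(x'))$. They vanish for the descents internal to $r$ or $t$, that is, outside an interval of at most $g+4=O(1)$ indices. On that interval their coordinates are $O(1)$. This is clear when $|s|=O(1)$. When $\delta=0$, it holds because descents with the same index lie at the same junction, or at the same place in $s$.

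For large $M$, item (2) now forces all these vectors to be zero. Hence $x=x'$, a contradiction. \qed

\end{document}
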